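# The multivariate square-root law: Large orders in a Kyle model with exponential-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-period Kyle model with $n$ assets, one risk-neutral insider and Gaussian fundamental prices, when the noise order flow has exponential tails. We prove that an equilibrium exists and that, in every equilibrium, the impact of a large order scales as the square root of its size. Strategies are only required to be measurable. When the noise is a Brownian flow, possibly with bounded symmetric jumps, accumulated over an unobserved exponential time, we find the exact large-order law. Every equilibrium pricing rule is asymptotic to $\frac23\nabla S$, where $S$ is the unique convex solution of an eikonal equation. For exponentially truncated power-law noise, the same law gives the expected price of the insider's large optimal orders. Other tails of the fundamental price give other exponents, and the familiar Kyle impact matrix is the case of exponent one.

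## 1 Introduction

Two facts about market impact matter to anyone who trades a large portfolio. The first is that impact is concave: the price move caused by a metaorder grows roughly as the square root of its size [BBDG18]. The second is that trading one asset moves the prices of the others. The two facts have largely separate theories. Derivations of the square-root law, such as those based on fair pricing [FGLW13] or latent liquidity [DBMB15], deal with one asset. The equilibrium theory of cross-impact in a single auction is linear [Kyl85, CK94].

García del Molino, Mastromatteo, Benzaquen and Bouchaud [GMBB20] proved that the Gaussian multivariate Kyle model has exactly one linear equilibrium. Its impact matrix is the symmetric positive definite solution of
$$\Lambda\Omega\Lambda=\tfrac14\Sigma_0, \tag{1}$$
where $\Sigma_0$ and $\Omega$ are the covariances of fundamental prices and of noise trades. They left the multi-asset form of the square-root law as an open problem.

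Can a Kyle market produce square-root impact at all? If so, what replaces Eq. (1)? We answer both questions for large orders, changing only the distribution of the noise. In the simplest case, the noise is Gaussian with covariance $\tau\Omega$, where the activity level $\tau$ is exponentially distributed with mean one and is not observed. An equilibrium then exists, and every equilibrium prices a large imbalance $y$ at
$$P(y)=\tfrac23\nabla S(y)+o(|y|^{1/2}),\qquad \nabla S^\top\Sigma_0^{-1}\nabla S=\sqrt{8\,y^\top\Omega^{-1}y}, \tag{2}$$
with $S$ convex. Neither the homogeneity of this law nor the symmetry of its cross-impact is assumed. The exponent $1/2$ persists for the whole class of exponential-tailed noises defined in Section 2.

Several earlier works go beyond linear Gaussian equilibria.

- Monteiro and Tourky [MT26] proved that the Gaussian model with one asset has no nonlinear equilibrium. We borrow their device of resampling the fundamental price given the order flow.
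- Bagnoli, Viswanathan and Holden [BVH01] characterised the distributions that admit linear equilibria. Kühn and Lorenz [KL23] proved existence theorems for single-asset Kyle games.
- The closest results on large orders are those of Çetin and Waelbroeck [CW23], Çetin and Lin [CL26], and Çetin, Lin and Livieri [CLL26]. They relate the asymptotics of impact to distribution tails in a different game, a limit order market for one asset.
- In continuous time, with Brownian noise and a fixed horizon, multi-asset equilibria are constructed by optimal transport in [BCEL20].

Cross-impact has also been studied without an equilibrium, through consistency requirements on linear [TMB22] and concave [HMM24] models. To our knowledge, no multivariate square-root law has previously been derived from a Kyle equilibrium.

Section 2 presents the model and Section 3 the results. Section 4 interprets the law and works out several examples, and Section 5 draws consequences for cross-impact modelling. The main proofs are in the appendices. Throughout, $|\cdot|$ is the Euclidean norm, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

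## 2 The Multivariate Kyle Model with exponential-tailed noise

### 2.1 The Model

An informed trader (IT), a noise trader (NT) and a competitive market maker (MM) trade $n$ assets once.

1. The IT observes the fundamental price $V\in\mathbb R^n$ and submits an order $X=X(V)$.
2. The NT submits an order $U$, independent of $V$.
3. The MM observes $Y=X+U$ and clears it at a price $P(Y)$. The IT, who is risk-neutral, earns $X\cdot(V-P(Y))$.

We make two standing assumptions.

**(V)** The density $\pi$ of $V$ is positive and continuous, and $-\log\pi(v)/J(v)\to1$ as $|v|\to\infty$. Here $J=N^{1/\delta}$, where $\delta>0$ and $N$ is a strictly convex norm (its unit sphere contains no segment).

**(U)** The density $f$ of $U$ is even, is bounded away from zero on bounded sets, and belongs to $L^q$ for some $q>1$. For some norm $\|\cdot\|$, we have $-\log f(u)/\|u\|\to1$ as $|u|\to\infty$.

The main case is the Gaussian one, $V\sim\mathcal N(p_0,\Sigma_0)$ with $\Sigma_0$ positive definite, for which
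$$\delta=\tfrac12,\qquad J(v)=\tfrac12v^\top\Sigma_0^{-1}v .$$

We obtain exact laws for two families of noises that satisfy (U).

**Memoryless noise.** Here $U=Z_\tau$, where $\tau$ is an independent exponential time of mean one. The flow $Z$ is a centred Brownian motion with positive definite covariance $\Omega$, plus an independent compound Poisson process. The jump intensity has an even, bounded, compactly supported density $\Pi$, possibly zero. We check in App. C.1 that (U) holds with
$$\|u\|=\max\{\xi\cdot u:\ \kappa(\xi)\le1\},\qquad \kappa(\xi)=\log\mathbb E\,e^{\xi\cdot Z_1}. \tag{3}$$
For $\Pi=0$, $U$ has the multivariate Laplace distribution with covariance $\Omega$ [KKP01], and $\|u\|=\sqrt{2u^\top\Omega^{-1}u}$. We call this *Laplace noise*.

**Truncated power-law noise.** Here $f$ is even and $f(u)\asymp(1+\|u\|)^{-\alpha}e^{-\|u\|}$, for some $\alpha>n$ and an arbitrary norm.

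### 2.2 Observables

The order flow has density $\rho(y)=\mathbb E f(y-X)>0$, and the efficient price is given by Bayes' rule:
$$P(y)=\mathbb E[V\mid Y=y]=\frac{\mathbb E[Vf(y-X)]}{\rho(y)} . \tag{4}$$
We define the *impact* and the *cost* of an order $x$ by
$$\bar P(x)=\mathbb E\,P(x+U),\qquad F(x)=x\cdot\bar P(x).$$
Both are finite and continuous for any strategy (Lemma 1). An order is *optimal for $v$* if it maximises $x\cdot v-F(x)$ over $\mathbb R^n$. We write $D$ for the set of orders that are optimal for some $v$.

## 3 Equilibrium strategies

### 3.1 The large-order law

**Definition 1 (Equilibrium).** An equilibrium is a Borel strategy $X$, together with the pricing rule (4), such that $X(v)$ is optimal for $v$ for almost every $v$.

The role of the impact matrix will be played by the function
$$S(y)=\inf_\gamma\int_0^1\|\gamma(t)\|^\delta\,N_*(\dot\gamma(t))\,dt . \tag{5}$$
Here $N_*$ is the dual norm of $N$, and $\gamma$ runs over Lipschitz paths from $0$ to $y$. This is a weighted distance of the kind used by Agmon [Agm82].

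**Proposition 1 (Eikonal equation).** *The function $S$ is convex, $C^1$, even, homogeneous of degree $1+\delta$, and positive away from the origin. It is the unique differentiable convex solution of*
$$J(\nabla S(y))=\|y\|,\qquad S(0)=0. \tag{6}$$
*Moreover, let $\Gamma:\mathbb R^n\to[0,\infty)$ be convex, with $\Gamma(0)=0$.*

*(a) If $J(\nabla\Gamma(y))\le\|y\|$ wherever $\Gamma$ is differentiable, then $\Gamma\le S$.*

*(b) If $J(z)\ge\|y\|$ for all $y$ and all $z\in\partial\Gamma(y)$, then $\Gamma\ge S$.*

The proof is in App. A. The next three theorems are proved in Apps. B, C and D. Their error terms are uniform in the direction of the order.

**Theorem 1 (Existence and impact exponent).** *Under (V) and (U), an equilibrium exists. In every equilibrium, as $|x|\to\infty$,*
$$x\cdot\bar P(x)\ge(1-o(1))\,S(x),\qquad J(\bar P(x))\le(1+o(1))\,\|x\| .$$
*In particular $|\bar P(x)|\asymp|x|^\delta$ for large $x$. For Gaussian fundamental prices, the exponent is $1/2$.*

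Our main result identifies the law exactly.

**Theorem 2 (Exact law for memoryless noise).** *Assume (V) and memoryless noise. In every equilibrium $P$ is continuous and*
$$P(y)=\frac{\nabla S(y)}{1+\delta}+o(|y|^\delta)\qquad\text{as }|y|\to\infty. \tag{7}$$
*The impact $\bar P$ has the same expansion. If $x$ is optimal for $v$, then*
$$v=\nabla S(x)+o(|v|)\qquad\text{as }|v|\to\infty. \tag{8}$$

For Gaussian prices and Laplace noise, Eqs. (6) and (7) become Eq. (2). The same function $S$ also governs noises of a quite different kind.

**Theorem 3 (Exact law for truncated power-law noise).** *Assume (V) and truncated power-law noise. Every equilibrium satisfies (8) and*
$$\bar P(x)=\frac{\nabla S(x)}{1+\delta}+o(|x|^\delta)\qquad\text{as }|x|\to\infty\text{ in }D .$$
*Moreover, $\operatorname{dist}(y,D)=o(|y|)$ as $|y|\to\infty$.*

**Example 1 (One asset).** Take a Gaussian price of variance $\sigma_0$ and Laplace noise of variance $\omega$. Then
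$$P(y)\sim\mathcal Y\,\operatorname{sgn}(y)\sqrt{\sigma_0}\,\sqrt{\frac{|y|}{\sqrt\omega}},\qquad \mathcal Y=\frac{2^{7/4}}3\approx1.12 .$$
Impact is the volatility times the square root of the imbalance, measured in units of the typical noise imbalance.

### 3.2 Camouflage and information diffusion

**Proposition 2.** *In the setting of Theorem 2 or Theorem 3, let $x$ be optimal for $v$. As $|v|\to\infty$,*
$$\|x\|\sim J(v),\qquad \bar P(x)=\frac v{1+\delta}+o(|v|),\qquad x\cdot v-F(x)\sim\delta\,S(x).$$

*Proof.* Apply $J$ to (8) and use (6) to obtain the first relation. The second combines (8) with the expansion of $\bar P$. The third follows from Euler's identity $x\cdot\nabla S(x)=(1+\delta)S(x)$. ∎

The first relation is a form of camouflage. On the logarithmic scale, the IT's order is as unlikely a noise trade as $v$ is an unlikely price. The second says that, for Gaussian prices, two thirds of a large signal enters the expected price. The corresponding fraction in the linear model is one half.

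## 4 Interpretation

### 4.1 Where the equation comes from

Informally, the MM weighs two explanations of a large imbalance $y$. Noise produces it with probability about $e^{-\|y\|}$. An IT who trades $y$ at value $v$ produces it with probability about $e^{-J(v)}$.

If the second explanation were much more likely, the IT would be exposed and would lose most of the profit. If the first were much more likely, the price would react too little and the IT would trade more. This suggests $J(v)=\|y\|$. Since the IT equates value and marginal cost, $v=\nabla S(y)$, we arrive at Eq. (6). The factor $1/(1+\delta)$ is the ratio of average to marginal cost. For one asset, a ratio $2/3$ also arises in the fair pricing theory of [FGLW13].

This balance contains the linear theory.

**Example 2 (The Kyle matrix).** Take Laplace noise and an exponential-tailed fundamental price, with $\delta=1$ and $J(v)=\sqrt{2v^\top\Sigma_0^{-1}v}$. Then $S(y)=y^\top\Lambda y$ solves (6) when $\Lambda$ is the matrix of Eq. (1). By Theorem 2, every equilibrium satisfies $P(y)=\Lambda y+o(|y|)$.

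### 4.2 The shape of the square-root law

For the rest of this section, prices are Gaussian and the noise is Laplace, so that
$$S(y)=2^{3/4}\inf_\gamma\int_0^1(\gamma^\top\Omega^{-1}\gamma)^{1/4}\,(\dot\gamma^\top\Sigma_0\dot\gamma)^{1/2}\,dt . \tag{9}$$
The game is invariant under the changes of basis $x\mapsto Ax$, $v\mapsto A^{-\top}v$. We may therefore choose a basis with $\Omega=\mathbb I$ and $\Sigma_0=\operatorname{diag}(s_i^2)$. The Kyle matrix is diagonal in this basis, so one might expect a separate square-root law for each mode. That guess is only an upper bound.

**Proposition 3.** *In this basis,*
$$\mathcal Y\Big(\sum_is_i^{4/3}y_i^2\Big)^{3/4}\le S(y)\le\mathcal Y\sum_is_i|y_i|^{3/2}.$$
*The lower bound is an identity if and only if all the $s_i$ are equal. The upper bound is an identity only for $n=1$.*

*Proof.* Both bounds are convex and $C^1$. For the upper bound, $J(\nabla\,\cdot)$ equals $\sqrt2\sum_i|y_i|$. For the lower bound, it equals
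$$\sqrt2\,\frac{\sum_is_i^{2/3}y_i^2}{(\sum_is_i^{4/3}y_i^2)^{1/2}} .$$
The first expression is at least $\|y\|=\sqrt2|y|$, and the second is at most $\sqrt2|y|$ by Cauchy–Schwarz. Proposition 1 gives the bounds. A bound equals $S$ exactly when the corresponding inequality is an equality for all $y$. ∎

The next two examples revisit regimes studied in [GMBB20]. They are limits of the law $\frac23\nabla S$, so the large-order limit is taken first.

**Example 3 (Extreme illiquidity).** Let $\Sigma_0=\begin{pmatrix}1&r\\r&1\end{pmatrix}$ with $|r|<1$. Let $\Omega=\operatorname{diag}(1,\epsilon)$ and $y=(y_1,\sqrt\epsilon\,w)$. As $\epsilon\to0$,
$$\tfrac23\nabla S\to\mathcal Y\begin{pmatrix}\operatorname{sgn}(y_1)\sqrt{|y_1|}\\[2pt] r\operatorname{sgn}(y_1)\sqrt{|y_1|}+\sqrt{1-r^2}\,\operatorname{sgn}(w)\Big(\sqrt{y_1^2+w^2}-|y_1|\Big)^{1/2}\end{pmatrix}.$$

Indeed, Proposition 1(a) gives $S\ge\mathcal Y(1+r^2\epsilon)^{-1/4}|y_1+ry_2|^{3/2}$. A path along the first axis and then parallel to the second gives a matching upper bound. Hence $S\to\mathcal Y|y_1|^{3/2}$ as a function of $(y_1,w)$, and $\partial_1S$ converges locally uniformly by convexity. Eq. (2) then determines the limit of $|\partial_2S-r\partial_1S|$. This is the derivative of $S$ in the direction $(-r,1)$. It is nondecreasing in that direction and tends to zero on $\{w=0\}$, which fixes its sign.

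The liquid asset thus ignores the illiquid one. For $y_1\ne0$, the self-impact of the illiquid asset crosses over from linear to square-root at $|w|\approx|y_1|$.

**Example 4 (Rank one price covariance).** Let $\Sigma_0=\sigma ee^\top+\epsilon\mathbb I$, with $e$ a unit vector. As $\epsilon\to0$,
$$\tfrac23\nabla S(y)\to\mathcal Y\sqrt\sigma\,\operatorname{sgn}(e\cdot y)\,\frac{\sqrt{|e\cdot y|}}{(e^\top\Omega e)^{1/4}}\;e .$$
For the lower bound on $S$, insert $|e\cdot\gamma|^2\le(e^\top\Omega e)(\gamma^\top\Omega^{-1}\gamma)$ in (9). For the upper bound, move first along $\Omega e$ and then orthogonally to $e$. The gradients converge by convexity. Orders on perfectly correlated assets are therefore netted before the square root is taken.

## 5 Implications

The law $\frac23\nabla S$ keeps several properties that make the Kyle matrix useful as a cross-impact model.

**Symmetry and positivity.** It is the gradient of a convex function. Its matrix of marginal cross-impacts exists almost everywhere and is symmetric and positive semi-definite. The associated cost, $y\cdot\frac23\nabla S(y)=S(y)$, is convex.

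**Inputs.** For Gaussian prices and Laplace noise it depends only on $\Sigma_0$ and $\Omega$, as Eq. (1) does. By (9), the cost increases with $\Sigma_0$ and decreases with $\Omega$ in the order of symmetric matrices.

**Additivity.** Uncorrelated modes interact in Proposition 3 because they share the unknown activity level $\tau$. Additivity depends on the tails of the noise. For truncated power-law noise with $\|u\|=\sum_i|u_i|/\ell_i$, and independent Gaussian prices of variances $\sigma_i$, Eq. (6) gives
$$S(y)=\tfrac23\sum_i\sqrt{2\sigma_i/\ell_i}\;|y_i|^{3/2}.$$

## 6 Conclusion

Gaussian fundamental prices and exponential-tailed noise produce square-root impact for large orders in every Kyle equilibrium, with any number of assets. For two families of noises, the exact law is given by an eikonal equation that extends the matrix equation (1).

Our statements are asymptotic. They concern orders that are large compared with the noise imbalance of one auction, and we make no claim about the empirical range of the square-root law for metaorders. We have not proved that the equilibrium itself is unique. We also do not know whether the exact law holds for every noise satisfying (U).

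## A The eikonal equation

We use the following facts about finite convex functions [Roc70, §§10, 24, 25]. A locally bounded sequence of them is locally equi-Lipschitz and has a locally uniformly convergent subsequence. Along such a subsequence, limits of subgradients at converging points are subgradients of the limit. Every subgradient is a convex combination of limits of gradients.

*Proof of Proposition 1.* Homogeneity and evenness follow from (5). A path from $0$ to $y\ne0$ must cross the shell $\|y\|/2\le\|\cdot\|\le\|y\|$, so $S(y)>0$. Appending a segment to a path gives
$$|S(y+h)-S(y)|\le(\|y\|+\|h\|)^\delta N_*(h). \tag{10}$$

*Part (a).* Every $z\in\partial\Gamma(y)$ satisfies $N(z)\le\|y\|^\delta$. Integrating along paths gives $\Gamma\le S$.

*Part (b).* The hypothesis makes $0$ the only minimiser of $\Gamma$, so $\Gamma$ tends to infinity at infinity. Suppose that $\Gamma(y_0)<\theta S(y_0)$ with $\theta<1$. Then $\Gamma-\theta\min(S,S(y_0))$ attains a negative minimum at some $y_1\ne0$. By (10), the convex function
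$$h\mapsto\Gamma(y_1+h)+\theta\|y_1\|^\delta N_*(h)$$
has nonnegative directional derivatives at $h=0$. Hence some $z\in\partial\Gamma(y_1)$ has $N(z)\le\theta\|y_1\|^\delta$, contrary to the hypothesis.

*Convexity.* Suppose that an affine function of slope $z$ touches $S$ from below at $y\ne0$. Consider the last crossing of the sphere $N_*(\cdot-y)=r$ by a path ending at $y$. For small $r$ this gives
$$S(y)\ge\min_{N_*(h)=r}S(y+h)+r(\|y\|-Cr)^\delta\ge S(y)-rN(z)+r(\|y\|-Cr)^\delta .$$
Letting $r\to0$ yields $J(z)\ge\|y\|$, which is also true at $y=0$.

Let $\Gamma$ be the convex envelope of $S$, and let $z\in\partial\Gamma(y)$. Since $S$ is continuous and superlinear, $y$ is a convex combination of points $y_i$ at which the supporting plane of slope $z$ touches $S$. Thus $J(z)\ge\max_i\|y_i\|\ge\|y\|$. Part (b) gives $\Gamma\ge S$, so $S$ is convex.

*The equation.* The last inequality and (10) show that $N=\|y\|^\delta$ on the convex set $\partial S(y)$. As $N$ is strictly convex, this set is a single point. So $S$ is $C^1$ and solves (6). Any differentiable convex solution has zero gradient at the origin and is therefore nonnegative. By (a) and (b), it equals $S$. ∎

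## B Equilibria with exponential-tailed noise

This appendix assumes only (V) and (U). They imply that $\mathbb Ee^{\theta J(V)}$ and $\mathbb Ee^{\theta\|U\|}$ are finite for every $\theta<1$.

### B.1 The prices of the Market Maker

Consider any strategy, and choose $r$ with $\mathbb P(|X|\le r)\ge1/2$. For every $\epsilon>0$,
$$\rho(y)\ge\tfrac12\inf_{|x|\le r}f(y-x)\ge c_\epsilon e^{-(1+\epsilon)\|y\|}. \tag{11}$$
Let $\nu_x$ be the MM's average belief about $(V,X)$ after an order $x$:
$$\nu_x=\int\mathbb P(\,\cdot\mid Y=x+u)f(u)\,du .$$
The impact $\bar P(x)$ is the mean of $V$ under $\nu_x$.

**Lemma 1.** *For each $k\ge1$,*
$$\int|V|^k\,d\nu_x\le C(1+|x|)^{k\delta}, \tag{12}$$
*where $C$ depends on the strategy only through $r$. The function $\bar P$ is continuous. If strategies with a common $r$ converge almost surely, then their impacts converge locally uniformly to the impact of the limit.*

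*Proof.* By (11),
$$\int_{B(y,1)}\mathbb E[e^{J(V)/2}\mid Y=y']\,dy'\le Ce^{2\|y\|}.$$
By Markov's inequality, the integral of $\mathbb P(J(V)>4\|y\|+t\mid Y=y')$ over the same ball is at most $Ce^{-t/2}$. Therefore, for every $k$,
$$\int_{B(y,1)}\mathbb E[|V|^k\mid Y=y']\,dy'\le C(1+|y|)^{k\delta}. \tag{13}$$
The $L^q$ norm of $f$ on unit balls decays exponentially. Hölder's inequality on each ball, the conditional Jensen inequality and (13) then give (12). Continuity of translations in $L^q$ gives continuity of $\bar P$.

If strategies converge almost surely, the numerator and denominator of (4) converge in $L^1(\mathbb R^n)$. The prices thus converge locally in measure, and by (13) in every $L^k_{\rm loc}$. The same Hölder estimate proves the last assertion. ∎

### B.2 Existence

First restrict orders to $|x|\le M$. The convex $M$-Lipschitz functions vanishing at the origin form a convex set, compact for locally uniform convergence. Given such a function $\phi$, let $F_\phi$ be the cost generated by the strategy $\nabla\phi$. Map $\phi$ to the function
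$$v\mapsto\max_{|x|\le M}\big(x\cdot v-F_\phi(x)\big),$$
minus its value at the origin. Convergence of convex functions implies almost everywhere convergence of their gradients, so this map is continuous by Lemma 1. By the Schauder–Tychonoff theorem it has a fixed point.

At a fixed point, denote the displayed maximum by $\phi_M$, and let $X_M=\nabla\phi_M$. Then $\phi_M\ge0$. Any maximiser is a subgradient of $\phi_M$, so $X_M(v)$ is the maximiser for almost every $v$. Write $P_M$ and $F_M$ for the corresponding price and cost. Efficiency gives $\mathbb E[Y\cdot(V-P_M(Y))]=0$, whence
$$\mathbb E\,\phi_M(V)=\mathbb E[X_M\cdot(V-P_M(Y))]=\mathbb E[U\cdot P_M(Y)]\le(\mathbb E|U|^2\,\mathbb E|V|^2)^{1/2}.$$

A convex function is at most its average over a ball centred at the point considered, and $\pi$ is locally bounded below. The $\phi_M$ are therefore locally uniformly bounded. Hence the $X_M$ have a common $r$, and along a sequence $M\to\infty$ they converge almost surely to some $X$. By Lemma 1, $F_M\to F$ locally uniformly. Passing to the limit in
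$$X_M(v)\cdot v-F_M(X_M(v))\ge x\cdot v-F_M(x),\qquad|x|\le M,$$
shows that $X$ is an equilibrium.

### B.3 Optimality of the Informed Trader

From now on, fix any equilibrium and define the profit function
$$\phi(v)=\sup_x\big(x\cdot v-F(x)\big).$$
It is convex and nonnegative. It is finite almost everywhere, hence everywhere. An order that is optimal for $v$ lies in $\partial\phi(v)$.

Lemma 1 gives $F(x)\le C(1+|x|^{1+\delta})$. Together with the inequality $\phi(v)\le\phi(0)+x\cdot v$ for $x\in\partial\phi(v)$, this yields
$$\phi(v)\ge c|v|^{1+1/\delta}-C,\qquad |v|\le C(1+|x|)^\delta\quad\text{for }x\in\partial\phi(v). \tag{14}$$
The convex conjugate $\phi^*$ is finite and satisfies $\phi^*\le F$. The set of optimal orders is $D=\{F=\phi^*\}$, which is closed.

The next lemma says that the IT cannot be more conspicuous than the noise.

**Lemma 2.** *For every $\theta<1$, $\mathbb Ee^{\theta\|X\|}<\infty$. For every $\epsilon>0$,*
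$$\|x\|\le(1+\epsilon)J(v)+C_\epsilon\qquad\text{whenever }x\in\partial\phi(v). \tag{15}$$

*Proof.* Partition $\mathbb R^n$ into unit cubes $Q_j$, $j\in\mathbb Z^n$. Put $m_j=\mathbb P(X\in Q_j)$ and $\rho_j(y)=\mathbb E[f(y-X);X\in Q_j]$. When $m_j>0$, let $\mathbb P_j$ and $\mathbb E_j$ denote conditioning on $X\in Q_j$.

*Step 1: resampling.* As in [MT26], let $V'$ be a conditionally independent copy of $V$ given $Y$, and let $X'=X(V')$. Given $V$, the pair $(V',X')$ has law $\nu_X$. In particular,
$$\phi(V)=\mathbb E[X\cdot(V-V')\mid V].$$
Convexity gives $\phi(V')\le\phi(V)-X'\cdot(V-V')$. Under $\mathbb P_j$, the variables $V$ and $X$ are bounded and $V'$ has all moments, by (14) and (12). Consequently
$$\mathbb E_j\,\phi(V')\le\mathbb E_j\big[|X-X'|\,|V-V'|\big]. \tag{16}$$

*Step 2: exposed cubes.* Fix $0<\theta<\theta'<1$. Call $j$ *exposed* if $m_j>0$ and $m_k\le m_je^{\theta\|k-j\|}$ for all $k$. We show that only finitely many $j$ are exposed. The constants in this step do not depend on the exposed index $j$.

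Since $\int\rho_k(y)e^{\theta'\|y-k\|}dy\le Cm_k$, the triangle and Cauchy–Schwarz inequalities give
$$\mathbb P(X\in Q_j,X'\in Q_k)=\int\frac{\rho_j\rho_k}\rho\le\int\sqrt{\rho_j\rho_k}\le C\sqrt{m_jm_k}\,e^{-\theta'\|j-k\|/2}.$$
Thus $\mathbb P_j(X'\in Q_k)\le Ce^{-(\theta'-\theta)\|j-k\|/2}$. Every moment of $X-X'$ under $\mathbb P_j$ is therefore bounded.

Next,
$$\mathbb P(Y\in Q_j)\le C\sum_km_ke^{-\theta'\|j-k\|}\le Cm_j .$$
Keep only the event $\{X'\in Q_j,\ Y\in Q_j\}$, and use $\phi\ge0$ and the local lower bound on $f$. This gives
$$m_j\,\mathbb E_j\phi(V')\ge c\,m_j^2\,\mathbb E_j\phi(V)\int_{Q_j}\frac{dy}{\rho(y)}\ge\frac{c\,m_j^2\,\mathbb E_j\phi(V)}{\mathbb P(Y\in Q_j)}\ge c\,m_j\,\mathbb E_j\phi(V).$$

Let $p=1+1/\delta$ and $H_j=\mathbb E_j(|V|^p+|V'|^p)<\infty$. The last inequality, (14), (16) and Hölder's inequality give $H_j\le C+CH_j^{1/p}$. So $H_j$ is bounded. Every exposed cube therefore meets the image under $\partial\phi$ of one fixed ball. That image is bounded, which proves the claim.

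*Step 3: the tail.* We use the selection argument of Ekeland's principle [Eke74]. Given $i$, choose $j$ to maximise $m_je^{-\theta\|i-j\|}$. By the triangle inequality, $j$ is exposed. Hence
$$m_i\le m_je^{-\theta\|i-j\|}\le Ce^{-\theta\|i\|}.$$
As $\theta<1$ is arbitrary, the first assertion follows.

*Step 4: the pointwise bound.* Let $x\in\partial\phi(v)$. Choose $e$ with dual norm $\|e\|_*=1$ and $e\cdot x=\|x\|$. Let $0<\eta<1$. For almost every $h$ with $\|h-e\|_*\le\eta$, monotonicity of $\partial\phi$ gives
$$(1+\eta)\|X(v+h)\|\ge X(v+h)\cdot h\ge x\cdot h\ge(1-\eta)\|x\|.$$
These values $v+h$ have total probability at least $c_\eta e^{-(1+\eta)J(v)}$. By the first assertion,
$$c_\eta e^{-(1+\eta)J(v)}\le C_\theta\exp\Big(-\theta\,\frac{1-\eta}{1+\eta}\,\|x\|\Big).$$
Taking $\eta$ small and $\theta$ close to one proves (15). ∎

### B.4 The large-order limit

Define the mutually conjugate functions
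$$\Gamma_R(y)=R^{-1-\delta}\phi^*(Ry),\qquad\psi_R(z)=R^{-1-\delta}\phi(R^\delta z).$$
Almost surely, $V/R^\delta\in\partial\Gamma_R(X/R)$. By (14) and (15), $\phi(v)\asymp|v|^{1+1/\delta}$ for large $v$. Every sequence $R\to\infty$ therefore has a subsequence along which $\Gamma_R$ and $\psi_R$ converge locally uniformly to conjugate functions $\Gamma$ and $\psi$, with
$$\Gamma(y)\asymp|y|^{1+\delta}\quad\text{on }\mathbb R^n. \tag{17}$$
By (15), $|\psi(z+h)-\psi(z)|\le\|h\|_*\max_{[z,z+h]}J$. It follows that
$$\|x\|\le J(z)\qquad\text{whenever }z\in\partial\Gamma(x). \tag{18}$$
Proposition 1(b) now gives $\Gamma\ge S$.

In the rest of the paper we work along such a subsequence. We fix $y\ne0$ and arbitrary points $y_R$ with $y_R/R\to y$. Any sequence of orders tending to infinity has a subsequence of this form, with $R=|y_R|$. So it is enough to prove the asymptotic statements along the $y_R$.

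Since $F\ge\phi^*$ and $\bar P(y_R)=O(R^\delta)$,
$$\liminf R^{-\delta}\,y\cdot\bar P(y_R)\ge\Gamma(y)>0. \tag{19}$$
Consider the compact set
$$K=\{(z,x):\ z\in\partial\Gamma(x),\ J(z)+\|y-x\|\le\|y\|\}.$$
It contains $(0,0)$. By (18) and the triangle inequality, every $(z,x)\in K$ satisfies
$$J(z)=\|x\|,\qquad\|x\|+\|y-x\|=\|y\|. \tag{20}$$

**Lemma 3 (Concentration of beliefs).** *Fix $\epsilon>0$, and let $A_R$ be the event that $(V/R^\delta,X/R)$ is at distance at least $\epsilon$ from $K$. There are $\theta<1$ and $\eta>0$ such that, for large $R$,*
$$\mathbb E\big[(1+|V|)\,e^{-\theta\|y_R-X\|};A_R\big]\le Ce^{-R(\|y\|+\eta)}. \tag{21}$$
*Moreover, $\nu_{y_R}(A_R)\to0$.*

*Proof.* For some $\eta>0$ and all large $R$, almost surely on $A_R$,
$$J(V)+\|y_R-X\|\ge R(\|y\|+2\eta).$$
Otherwise a bounded sequence of rescaled pairs at distance at least $\epsilon$ from $K$ would have a limit point in $K$. Choose $\theta<1$ with $\theta(\|y\|+2\eta)\ge\|y\|+\eta$. Then (21) follows from $\mathbb E[(1+|V|)e^{\theta J(V)}]<\infty$.

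For fixed $L$, we have $\int_{B(y_R,L)}f(y'-X)\,dy'\le C_Le^{-\theta\|y_R-X\|}$. By (11) and (21), the integral of $\mathbb P(A_R\mid Y=y')$ over this ball tends to zero. The integrand is at most one and $f$ is integrable, so $\nu_{y_R}(A_R)\to0$. ∎

*Proof of Theorem 1.* Existence was proved in App. B.2. The lower bound follows from (19) and $\Gamma\ge S$. By Lemma 3 and the moment bound (12),
$$\text{every limit point of }R^{-\delta}\bar P(y_R)\text{ lies in }\operatorname{conv}\{z:(z,x)\in K\text{ for some }x\}. \tag{22}$$
This hull is contained in the convex set $\{J\le\|y\|\}$, which gives the upper bound. ∎

## C Memoryless noise

To prove $\Gamma=S$, we must show that $K$ contains a point with $x=y$. We do so by comparing prices at arbitrary imbalances with prices at optimal orders.

### C.1 The noise density

Choose a basis in which $\Omega=2\mathbb I$. The generator of $Z$ is
$$\mathcal Lw(x)=\Delta w(x)+\int\big(w(x+h)-w(x)\big)\Pi(h)\,dh,$$
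and $f$ is the fundamental solution of $1-\mathcal L$. Let $a=1+\int\Pi$, and let $G$ be the decaying fundamental solution of $a-\Delta$. Then
$$f=G+G*\Pi*f. \tag{23}$$
The Bessel kernel $G$ is positive and radially decreasing, and both $G$ and $\nabla G$ lie in $L^q$ for some $q>1$. For $|u|\ge1$,
$$G(u)\asymp|\nabla G(u)|\asymp|u|^{-(n-1)/2}e^{-\sqrt a|u|}.$$

We have $\kappa(\xi)=|\xi|^2+\int(\cosh(\xi\cdot h)-1)\Pi(h)\,dh$. The set $\{\kappa\le1\}$ is a smooth symmetric convex body inside the unit ball. So the norm (3) is strictly convex, and $\|u\|\le|u|$.

For $\kappa(\xi)<1$ we have $\mathbb Ee^{\xi\cdot U}=1/(1-\kappa(\xi))$. For $\theta<1$, the function $\theta\|\cdot\|$ is bounded by a maximum of finitely many such linear forms. Hence $\mathbb Ee^{\theta\|U\|}<\infty$, and so $\Pi*f\le Ce^{-\theta\|\cdot\|}$. By (23), $f-G$ is $C^1$, and both it and its gradient are $O(e^{-\theta\|u\|})$.

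For a lower bound at large $u$, let $\xi$ attain the maximum in (3). Then $u=t\nabla\kappa(\xi)$ with $t\asymp|u|$. Under the probability tilted by $e^{\xi\cdot Z_t-t}$, the variable $Z_t$ has mean $u$ and covariance $O(t)$. Chebyshev's inequality gives
$$\mathbb P(|Z_t-u|\le C\sqrt t)\ge\tfrac12e^{t-\|u\|-C\sqrt t}.$$
Since $\tau$ is memoryless,
$$f(u)\ge e^{-t}\,\mathbb Ef(u-Z_t)\ge e^{-t}\,\mathbb EG(u-Z_t)\ge ce^{-\|u\|-C\sqrt t}.$$
Thus (U) holds.

### C.2 Prices at optimal orders

**Lemma 4.** *The order $X$ has a locally bounded density. The pricing rule is continuous and satisfies $|P(x)|\le C(1+|x|)^\delta$. Moreover,*
$$x\cdot P(x)\le\phi^*(x)+C(1+|x|)^\delta\qquad\text{for all }x\in D. \tag{24}$$

*Proof.* On $\{|X-x|\le1\}$ we have $J(V)\le C(1+|x|)$, by (14). On the complement, $f(x-X)$ is bounded. With (11), this gives
$$\mathbb E[e^{J(V)/2}\mid Y=x]\le e^{C(1+|x|)}$$
wherever $\rho(x)<\infty$. The growth bound on $P$ follows at these points, hence almost everywhere.

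Consequently $\bar P=f*P$ is $C^1$, its derivative is $O((1+|x|)^\delta)$, and $(1-\mathcal L)\bar P=P$ as distributions. Therefore
$$\mathcal LF=F-x\cdot P+E,\qquad E(x)=2\operatorname{div}\bar P(x)+\int h\cdot\bar P(x+h)\,\Pi(h)\,dh. \tag{25}$$
The remainder $E$ is continuous and $O((1+|x|)^\delta)$. In particular, $\Delta F$ is locally bounded.

We next use the classical regularity argument for convex envelopes (see [CC95, Ch. 3]). Let $x_0\in D$ lie in a fixed compact set, and let $\ell$ be an affine function of slope $v_0$ supporting $\phi^*$ at $x_0$. Then
$$0\le\phi^*-\ell\le F-\ell,$$
with equalities at $x_0$. The bound on $\Delta F$ shows that the mean of $F-\ell$ over $B(x_0,r)$ is at most $Cr^2$, for $r\le1$. By convexity, $\phi^*-\ell\le Cr^2$ on $B(x_0,r/2)$. So all subgradients of $\phi^*$ on $B(x_0,r/4)$ are within $Cr$ of $v_0$, and
$$\mathbb P(X\in B(x_0,r/4))\le\mathbb P(|V-v_0|\le Cr)\le Cr^n.$$
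Since $X\in D$ almost surely, $X$ has a locally bounded density.

The convolution of $f$ with a finite measure of locally bounded density is finite and continuous. By (14), this applies to the numerator and the denominator of (4). Thus $P$ is continuous, and by (25) so is $\Delta F$.

At $x_0\in D$, the function $F-\ell$ has a global minimum. Also $\mathcal L\ell=0$, because $\Pi$ is even. Hence $\mathcal LF(x_0)\ge0$, and (25) gives (24). ∎

### C.3 Proof of Theorem 2

The norm is strictly convex. By (20), every point of $K$ is therefore of the form $(z,ty)$ with $t\in[0,1]$. Let $T$ be the compact set of such $t$, and let $t_*=\max T$. Put $\beta=\Gamma(t_*y)/t_*$, or $\beta=0$ if $t_*=0$. By convexity, $\Gamma(ty)\le t\beta$ for $t\in T$. Fix $b>\beta$.

*Step 1: a bound near the relevant orders.* We claim that there is $\epsilon>0$ such that, for large $R$,
$$y\cdot P(x)\le bR^\delta\qquad\text{for all }x\in D\text{ with }\operatorname{dist}(x/R,Ty)\le\epsilon. \tag{26}$$
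Otherwise there are points $x_R\in D$ violating the inequality, with $x_R/R\to ty$ for some $t\in T$. If $t=0$, Lemma 4 gives $P(x_R)=o(R^\delta)$, a contradiction. If $t>0$, dividing (24) by $R^{1+\delta}$ gives $tb\le\Gamma(ty)\le t\beta$, again a contradiction.

*Step 2: extension to all imbalances.* This step is a form of the domination principle of potential theory [Lan72]. Take $A_R$ from Lemma 3, with the $\epsilon$ of Step 1. Put $W=y\cdot V-bR^\delta$ and define the measures
$$\sigma_1=\mathbb E[W^+1_{A_R^c};X\in\cdot\,],\qquad\sigma_2=\mathbb E[W^+1_{A_R};X\in\cdot\,],\qquad\sigma_3=\mathbb E[W^-;X\in\cdot\,].$$
The function $w=f*\sigma_1-f*\sigma_3$ is continuous, and
$$\rho\,(y\cdot P-bR^\delta)=w+f*\sigma_2 .$$
The support of $\sigma_1$ is compact, and (26) shows that $w\le0$ on it. Also $\limsup w\le0$ at infinity.

If $w$ were positive somewhere, it would attain a positive global maximum at a point outside that support. Near this point $\mathcal Lw\ge w$ as distributions. The jump part of $\mathcal Lw$ is continuous, and it is nonpositive at the maximum. So $\Delta w\ge c>0$ nearby, which is impossible at a maximum. Hence $w\le0$ everywhere, and
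$$y\cdot P(y')\le bR^\delta+\mathbb E\big[|y\cdot V|\,1_{A_R}\mid Y=y'\big]\qquad\text{for all }y'. \tag{27}$$

*Step 3: identification of the limit.* Average (27) over $y'=y_R+U$. By Lemma 3, (12) and Cauchy–Schwarz, the last term contributes $o(R^\delta)$. Letting $b\downarrow\beta$ and using (19), we obtain
$$0<\Gamma(y)\le\liminf R^{-\delta}y\cdot\bar P(y_R)\le\limsup R^{-\delta}y\cdot\bar P(y_R)\le\beta. \tag{28}$$
Thus $t_*>0$ and $\Gamma(t_*y)\ge t_*\Gamma(y)$. If $t_*<1$, convexity forces $\Gamma$ to be linear on the segment $[0,y]$, contrary to (17). So $t_*=1$, and some $z\in\partial\Gamma(y)$ satisfies $J(z)=\|y\|$.

This holds for every $y\ne0$, so $\Gamma\le S$ by Proposition 1(a). Hence $\Gamma=S$ and $\beta=S(y)$.

If $x$ is optimal for $v$ and $|v|\to\infty$, then $|v|\asymp|x|^\delta$ by (14) and (15). With $R=|x|$ we have $v/R^\delta\in\partial\Gamma_R(x/R)$. Convergence of subgradients gives (8).

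*Step 4: the pointwise upper bound.* Write $B_L=B(y_R,L)$. On $\{X\in B_{L+1}\}$, the variable $V/R^\delta$ tends uniformly to $\nabla S(y)$, and $(\nabla S(y),y)\in K$. For large $R$, this event is therefore disjoint from $A_R$, up to a null set. So for $y'\in B_L$ we have $f(y'-X)\le C_Le^{-\theta\|y_R-X\|}$ on $A_R$. By (11) and (21),
$$\sup_{y'\in B_L}\mathbb E[(1+|V|)1_{A_R}\mid Y=y']\to0. \tag{29}$$
Put $h_R=R^{-\delta}y\cdot P-S(y)$. By (27) and (29), $\limsup_R\sup_{B_L}h_R\le0$ for every $L$.

By Lemma 4, $|h_R(y_R+u)|\le C(1+|u|)^\delta$. By (28), $\mathbb E\,h_R(y_R+U)\to0$. These three facts imply $\mathbb E|h_R(y_R+U)|\to0$. Hence $\|h_R\|_{L^k(B_L)}\to0$ for all finite $k$ and $L$.

*Step 5: the pointwise lower bound.* Let $w_R=\rho h_R$. Then
$$(1-\mathcal L)w_R=\mathbb E[R^{-\delta}y\cdot V-S(y);X\in\cdot\,].$$
For large $R$ this measure is nonnegative on $B_2$, because $y\cdot\nabla S(y)=(1+\delta)S(y)>S(y)$. Choose $L$ so that $B_L$ contains $B_2$ and $B_2+\operatorname{supp}\Pi$. On $B_2$,
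$$(a-\Delta)w_R\ge\Pi*w_R\ge-C\|w_R\|_{L^1(B_L)}.$$
Adding a multiple of $\|w_R\|_{L^1(B_L)}$ thus makes $w_R$ a continuous supersolution of $a-\Delta$. By the mean value inequality, the central value of such a function is at least a fixed positive multiple of its integral over $B_1$. With Hölder's inequality and Step 4, this gives
$$w_R(y_R)\ge-C\|w_R\|_{L^1(B_L)}\ge-o(1)\,\|\rho\|_{L^q(B_L)}.$$

By (23), $\rho$ is the convolution of $G$ with a positive measure. The estimates on $G$ give $\|G(\cdot-x)\|_{L^q(B_L)}\le C_LG(y_R-x)$ for every $x$. By Minkowski's inequality, $\|\rho\|_{L^q(B_L)}\le C_L\,\rho(y_R)$. Therefore $h_R(y_R)\ge-o(1)$, and with Step 4, $h_R(y_R)\to0$.

*Step 6: the direction of the price.* Every point of $K$ is of the form $(t^\delta\nabla S(y),ty)$. Since (29) holds for every $\epsilon>0$, each limit point of $R^{-\delta}P(y_R)$ is a multiple of $\nabla S(y)$. By Step 5, its scalar product with $y$ is $S(y)$. By Euler's identity, the multiple is $1/(1+\delta)$. This proves (7). The expansion of $\bar P$ follows by dominated convergence. ∎

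## D Truncated power-law noise

*Proof of Theorem 3.* Let $g(u)=(1+\|u\|)^{-\alpha}e^{-\|u\|}$. Bounded shifts of the argument change $g$ by bounded factors, and
$$\frac{g(k)\,g(u-k)}{g(u)}\le C\big(1+\min(\|k\|,\|u-k\|)\big)^{-\alpha}. \tag{30}$$
Since $\alpha>n$, the sum of the right side over the $k\in\mathbb Z^n$ that are far from both $0$ and $u$ is small, uniformly in $u$.

*Step 1: a sharper tail bound.* We claim that $m_j\le Cg(j)$, in the notation of Lemma 2. Suppose not. By Lemma 2, for each $\epsilon\in(0,1)$ the quantity $m_je^{-\epsilon\|j\|}/g(j)$ attains its maximum at some $j=j_\epsilon$. As $\epsilon\to0$ the maximum diverges, so $m_j/g(j)\to\infty$ and $|j|\to\infty$. Maximality gives
$$m_k\le m_j\,\frac{g(k)}{g(j)}\quad\text{if }\|k\|\le\|j\|,\qquad m_k\le m_j\quad\text{if }\|k\|\ge\|j\|.$$
For $|y'-j|\le L$ we have $\rho(y')\ge c_Lm_j$. Hence
$$\mathbb P(X\in Q_k\mid Y=y')\le C_L\frac{m_k\,g(j-k)}{m_j}\le C_L\big(1+\min(\|k\|,\|j-k\|)\big)^{-\alpha}.$$
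For each fixed $k$ the middle expression tends to zero, since $g(j)=o(m_j)$. Under $\mathbb P_j$, the variable $Y-j$ is tight. It follows that $|X-X'|/|j|\to0$ in $\mathbb P_j$-probability.

By (12), (14) and (15), every moment of $|V-V'|/|j|^\delta$ and of $|X-X'|/|j|$ stays bounded. The right side of (16) is therefore $o(|j|^{1+\delta})$. But (14) and (15) give $\phi(V')\ge c|X'|^{1+\delta}-C$, so the left side is at least $c|j|^{1+\delta}$. This contradiction proves the claim.

*Step 2: identification of the limit.* The first inequality in (11) gives $\rho\ge cg$. By Step 1 and (30), for all $y'$,
$$\mathbb P(X\in Q_k\mid Y=y')\le C\big(1+\min(\|k\|,\|y'-k\|)\big)^{-\alpha}.$$
Combine this with Lemma 3. Every limit law of $(V/R^\delta,X/R)$ under $\nu_{y_R}$ is then carried by the points of $K$ with $x\in\{0,y\}$. By (20), $x=0$ forces $z=0$. By (19) and (12), the mean of $z$ is not zero. So every limit law gives positive mass to $x=y$.

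This has two consequences. First, $\operatorname{dist}(y_R,D)=o(R)$. Second, some $z\in\partial\Gamma(y)$ satisfies $J(z)=\|y\|$. As in Step 3 of App. C.3, we conclude that $\Gamma=S$ and that (8) holds.

Finally, each limit law is carried by the two points $(0,0)$ and $(\nabla S(y),y)$. Each limit point of $R^{-\delta}\bar P(y_R)$ is thus a multiple of $\nabla S(y)$. If $y_R\in D$, then $F(y_R)=\phi^*(y_R)$, so the scalar product of that limit point with $y$ equals $S(y)$. By Euler's identity, the multiple is $1/(1+\delta)$. ∎
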